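# A short proof of convergence of the Sidi–Kanevsky semi-iterative methods for singular linear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Sidi and Kanevsky constructed semi-iterative methods for the Drazin-inverse solution of a singular linear system whose nonzero eigenvalues lie in a closed elliptical region not containing the origin. Their main theorem bounds the rate of convergence for every weight of Szegő's class on the focal segment. We prove this theorem under the original hypotheses, using a Laurent expansion, one chain of elementary inequalities, and Cauchy's formula. No asymptotics of orthogonal polynomials, potential theory, or derivative inequalities are needed. We also recover their sharper bounds for the Chebyshev-type weight.

*Mathematics Subject Classification:* 15A09, 30E10, 41A17, 65F10

## 1 Introduction

Let $A\in\mathbb C^{N\times N}$ be a singular matrix of any index, and let

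$$Ax=b \tag{1.1}$$

be a possibly inconsistent system. We are concerned with the computation of $A^{\mathrm D}b$, where $A^{\mathrm D}$ denotes the Drazin inverse; see [BG].

Eiermann, Marek, and Niethammer [EMN] characterized the convergent semi-iterative methods for this problem. Methods for real spectra were given by Hanke and Hochbruck [HH] for index one, and by Climent, Neumann, and Sidi [CNS] for any index. Sidi and Kanevsky [SK] treated complex spectra enclosed by an ellipse. Their residual polynomials minimize a weighted $L_2$-norm on the segment between the foci. Our aim is a simpler proof of their convergence theorem, [SK, Theorem 5.1].

The difficulty is that the weight may be very small on part of the segment, while the residual polynomials must be bounded uniformly, and off the segment as well. In [SK] this is handled by Szegő's strong asymptotics and his expansion theorem [Sz, Theorems 12.1.2 and 12.7.3]. Pommerenke's derivative inequality [P] then takes care of the Jordan blocks.

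We know of no later proof of the theorem in print, but approximation theory offers two other routes. Both follow the classical scheme for least-squares approximation (see Walsh [W]): compare the minimizer with a good polynomial, then pass from the $L_2$-norm to the maximum norm.

The first route makes this passage through the Erdős–Turán criterion, the Bernstein–Markov property, and the Bernstein–Walsh inequality; see [ST, Chapters 3 and 4] and [BLPW]. It covers all weights that are positive almost everywhere. The second uses a harmonic majorant built from the Poisson integral of the logarithm of the weight, as in [Sz, Chapter 10] or, for weighted maximum norms, [NSZ, Theorem 12].

We keep the classical scheme but need none of these tools. We estimate the *sum of the moduli of the Chebyshev coefficients* of the residual polynomial. This one number bounds the polynomial on the segment and on every confocal ellipse. It also satisfies an inequality, (4.5) below, in which the contribution of the set where the weight is small can be absorbed by the left-hand side.

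The individual devices are not new. The expansion in Sect. 3 is Bernstein's; see [Tr, Chapter 8]. Absorbing a small set is the way Remez inequalities are derived from Nikol'skii inequalities, as in Temlyakov and Tikhonov [TT, Proposition 2.3]. The error identity (4.7) is [CNS, Theorem 4.1]. Our contribution is to show that these few steps, all proved below, give the whole theorem.

Section 2 defines the methods, and Sect. 3 constructs the comparison polynomial. Section 4 proves the main theorem and then treats the Drazin–Chebyshev acceleration (DCA) of [SK].

## 2 Background and notation

Fix an integer $a\ge\operatorname{ind}(A)$. Then $\mathbb C^N$ is the direct sum of the invariant subspaces $\hat{\mathcal S}=\mathcal R(A^a)$ and $\tilde{\mathcal S}=\mathcal N(A^a)$, and we split each vector accordingly as $y=\hat y+\tilde y$. The eigenvalues of the restriction $\hat A$ of $A$ to $\hat{\mathcal S}$ are the nonzero eigenvalues of $A$, and $A^{\mathrm D}b=\hat A^{-1}\hat b$.

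Let $c,f\in\mathbb C$ with $f\ne0$. For $\sigma\ge|f|$, let $\mathcal E_\sigma$ be the ellipse with foci $c\pm f$ whose semi-axes add up to $\sigma$, and let $\Omega_\sigma$ be this ellipse together with its interior. For $\sigma=|f|$ both sets are the segment $[c-f,c+f]$. We assume throughout that

$$\Omega=\Omega_\rho\ \text{ contains the nonzero eigenvalues of }A,\qquad 0\notin\Omega. \tag{2.1}$$

Thus $0\in\mathcal E_{\rho_0}$ for a unique $\rho_0>\rho$.

The map $J(\zeta)=c+\frac f2(\zeta+\zeta^{-1})$ takes each of the circles $|\zeta|=(\sigma/|f|)^{\pm1}$ onto $\mathcal E_\sigma$. The shifted Chebyshev polynomials $\tau_k(\lambda)=T_k((\lambda-c)/f)$ satisfy $\tau_k(J(\zeta))=\frac12(\zeta^k+\zeta^{-k})$. Writing $\|\cdot\|_K$ for the maximum modulus on $K$, we therefore have

$$\tau_k(c+f\cos\theta)=\cos k\theta,\qquad \|\tau_k\|_{\Omega_\sigma}\le(\sigma/|f|)^k. \tag{2.2}$$

Given a measurable weight $w\ge0$ on the segment, put $h(\theta)=w(c+f\cos\theta)|\sin\theta|$ and

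$$\|F\|_w^2=\int_{c-f}^{c+f}|F(\lambda)|^2w(\lambda)\,|d\lambda|=|f|\int_0^\pi|F(c+f\cos\theta)|^2h(\theta)\,d\theta. \tag{2.3}$$

As in [SK, Theorem 5.1], we assume that $h$ belongs to Szegő's class $G$. Since $h$ is even, this means that $h$ and $\log h$ are integrable on $[0,\pi]$. In particular, $h>0$ almost everywhere.

For $m>a$, let $\Pi_m^0$ be the affine space of polynomials $1-\lambda^{a+1}v(\lambda)$ with $\deg v<m-a$. The residual polynomial $p_m$ is its unique element of least norm $\|\cdot\|_w$. Starting from any $x_0$, the iterates $x_m$ are defined by

$$p_m(\lambda)=1-\lambda^{a+1}v_m(\lambda),\qquad x_m=x_0+v_m(A)A^a(b-Ax_0). \tag{2.4}$$

Their recursive computation is described in [SK, Sect. 3] and plays no role here.

## 3 Construction of a comparison polynomial

The function $J(\zeta)^{-a-1}$ is analytic in the annulus $|f|/\rho_0<|\zeta|<\rho_0/|f|$ and is invariant under $\zeta\mapsto\zeta^{-1}$. Pairing the terms $\zeta^{\pm k}$ of its Laurent series gives

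$$\lambda^{-a-1}=\sum_{k=0}^\infty d_k\tau_k(\lambda),\qquad \limsup_{k\to\infty}|d_k|^{1/k}\le\frac{|f|}{\rho_0}<1, \tag{3.1}$$

with locally uniform convergence inside $\mathcal E_{\rho_0}$. The polynomial

$$p_m^*(\lambda)=1-\lambda^{a+1}\sum_{k<m-a}d_k\tau_k(\lambda)=\lambda^{a+1}\sum_{k\ge m-a}d_k\tau_k(\lambda) \tag{3.2}$$

belongs to $\Pi_m^0$. Since $p_m$ is minimal and $|\tau_k|\le1$ on the segment,

$$\|p_m\|_w\le\|p_m^*\|_w\le\|\lambda^{a+1}\|_w\sum_{k\ge m-a}|d_k|.$$

Hence, by (3.1),

$$\limsup_{m\to\infty}\|p_m\|_w^{1/m}\le\frac{|f|}{\rho_0}. \tag{3.3}$$

## 4 Convergence analysis

**Theorem 4.1** ([SK, Theorem 5.1]) *Assume* (2.1), *and let $h$ belong to the class $G$. Then*

$$\limsup_{m\to\infty}\|p_m\|_\Omega^{1/m}\le\frac{\rho}{\rho_0}, \tag{4.1}$$

*and, for all $b$ and $x_0$ and in any vector norm,*

$$\limsup_{m\to\infty}\|x_m-A^{\mathrm D}b-\tilde x_0\|^{1/m}\le\frac{\rho}{\rho_0}. \tag{4.2}$$

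*Remark.* The degenerate ellipse $\rho=|f|$ is allowed, and so are defective eigenvalues on the boundary of $\Omega$. Neither needs separate treatment.

*Proof.* Write $p_m=\sum_{k=0}^m\eta_{mk}\tau_k$ and $S_m=\sum_{k=0}^m|\eta_{mk}|$. By (2.2),

$$\|p_m\|_{\Omega_\sigma}\le S_m\,(\sigma/|f|)^m\qquad\text{for all }\sigma\ge|f|. \tag{4.3}$$

Fix $\epsilon>0$. Let $B_m=\{\theta\in[0,\pi]:h(\theta)<\mathrm e^{-\epsilon m}\}$, and denote its Lebesgue measure by $|B_m|$. As $\log h$ is integrable, dominated convergence gives

$$\epsilon m\,|B_m|\le\int_{B_m}|\log h(\theta)|\,d\theta\to0\qquad\text{as }m\to\infty. \tag{4.4}$$

We now use, in turn, the Cauchy–Schwarz inequality, the orthogonality of the cosines (with $\int_0^\pi\cos^2k\theta\,d\theta>1$), and the splitting of $[0,\pi]$ into $B_m$ and its complement, on which $1\le\mathrm e^{\epsilon m}h$. This yields

$$\frac{S_m^2}{m+1}\le\sum_{k=0}^m|\eta_{mk}|^2\le\int_0^\pi\Big|\sum_{k=0}^m\eta_{mk}\cos k\theta\Big|^2d\theta\le|B_m|\,S_m^2+\frac{\mathrm e^{\epsilon m}}{|f|}\|p_m\|_w^2. \tag{4.5}$$

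By (4.4), for large $m$ the term $|B_m|S_m^2$ is at most half the left-hand side, and so

$$S_m^2\le2|f|^{-1}(m+1)\,\mathrm e^{\epsilon m}\|p_m\|_w^2.$$

Since $\epsilon$ is arbitrary, (3.3) and (4.3) give

$$\limsup_{m\to\infty}\|p_m\|_{\Omega_\sigma}^{1/m}\le\frac{\sigma}{\rho_0}\qquad\text{for all }\sigma\ge|f|. \tag{4.6}$$

The case $\sigma=\rho$ is (4.1).

Next, let $e=\hat x_0-A^{\mathrm D}b\in\hat{\mathcal S}$. Because $A^a$ annihilates $\tilde b$ and $\tilde x_0$, we have $A^a(b-Ax_0)=-A^{a+1}e$. Thus (2.4) reads $x_m=x_0-e+p_m(A)e$. For any $\sigma>\rho$, the ellipse $\mathcal E_\sigma$ surrounds the spectrum of $\hat A$, so Cauchy's formula gives

$$x_m-A^{\mathrm D}b-\tilde x_0=p_m(\hat A)e=\frac1{2\pi\mathrm i}\oint_{\mathcal E_\sigma}p_m(\lambda)(\lambda I-\hat A)^{-1}e\,d\lambda. \tag{4.7}$$

The right-hand side has norm at most $C_\sigma\|p_m\|_{\Omega_\sigma}$, with $C_\sigma$ independent of $m$. Applying (4.6) and letting $\sigma\downarrow\rho$, we obtain (4.2). □

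This completes the proof of the main theorem. For DCA the comparison polynomial is itself the minimizer, and the two estimates of [SK, Theorem 5.2] can be read off from (3.2).

**Theorem 4.2** *Assume* (2.1), *and let*

$$w(\lambda)=|\lambda|^{-2a-2}\big(|\lambda-c-f|\,|\lambda-c+f|\big)^{-1/2}.$$

*Let $\hat k$ be the largest size of a Jordan block of $A$ with nonzero eigenvalue. Then $p_m=p_m^*$ and, as $m\to\infty$,*

$$\|p_m\|_\Omega=O\big(m^a(\rho/\rho_0)^m\big),\qquad x_m-A^{\mathrm D}b-\tilde x_0=O\big(m^{a+2(\hat k-1)}(\rho/\rho_0)^m\big). \tag{4.8}$$

*Proof.* For this weight, (2.3) becomes

$$\|1-\lambda^{a+1}v\|_w^2=\int_0^\pi|\lambda^{-a-1}-v(\lambda)|^2\,d\theta,\qquad\lambda=c+f\cos\theta.$$

The best $v$ is therefore a partial sum of the cosine series (3.1), which means that $p_m=p_m^*$.

The rational function $J(\zeta)^{-a-1}$ has exactly two poles, $q$ and $q^{-1}$ with $|q|=\rho_0/|f|$, each of order $a+1$. Expanding its partial fractions by the binomial series shows that $d_k=O(k^a(|f|/\rho_0)^k)$.

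Next, $T_k'=2k(T_{k-1}+T_{k-3}+\cdots)$, where a final term $T_0$ is halved. The coefficients here are nonnegative and add up to $k^2$. By (2.2) and induction on $i$, it follows that $\|\tau_k^{(i)}\|_\Omega\le|f|^{-i}k^{2i}(\rho/|f|)^k$ for $k\ge1$. Differentiating the series in (3.2) term by term, we get, for each fixed $i\ge0$,

$$\|p_m^{(i)}\|_\Omega=O\Big(\sum_{k\ge m-a}k^{a+2i}(\rho/\rho_0)^k\Big)=O\big(m^{a+2i}(\rho/\rho_0)^m\big).$$

The case $i=0$ is the first estimate in (4.8). In a Jordan basis of $\hat A$, every nonzero entry of $p_m(\hat A)$ has the form $p_m^{(i)}(\lambda_j)/i!$ with $\lambda_j\in\Omega$ and $i<\hat k$. The second estimate now follows from the first equality in (4.7). □
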